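# Geometric Matching under Rigid Motions: Grid Search Is Conditionally Optimal from Dimension Three On

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a rigid motion and a perfect matching that minimize the sum of squared distances between two sets of $n$ points in $\mathbb R^d$, for fixed $d$. In the plane this takes polynomial time. For every $d\ge3$ we show that there is no polynomial-time algorithm unless FPT = W[1], and no $n^{o(\log n)}$-time algorithm under the Exponential Time Hypothesis. A grid search finds a $(1+\varepsilon)$-approximation in time $\varepsilon^{-d(d-1)/4}$ times a polynomial in the input size. Under the Strong Exponential Time Hypothesis, this exponent is optimal for every $d\ge3$. Unconditionally, rotation about a single axis in $\mathbb R^3$ can produce $n^{\Omega(\log n)}$ different optimal matchings.

## 1 Introduction

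Consider two sets $A$ and $B$ of $n$ points each in $\mathbb R^d$, where $A$ may be moved rigidly before it is matched to $B$. The *cost* of a perfect matching $M\subseteq A\times B$ is
$$\operatorname{cost}(M):=\min_{R,\,t}\sum_{(a,b)\in M}\|Ra+t-b\|^2 .$$
Here $t$ ranges over $\mathbb R^d$, and $R$ ranges over the group $SO(p)$ of rotations of the first $p$ coordinates, where $2\le p\le d$. When $p=d$, every rigid motion is allowed. When $d=3$ and $p=2$, the rotation axis is known, as it is for scans aligned with gravity. Let
$$D:=p(p-1)/2$$
be the dimension of $SO(p)$. We call the task of finding a matching of minimum cost *rigid matching*, and denote that cost by OPT. The problem is also known as Procrustes matching or Procrustes–Wasserstein alignment. Throughout, $d$ and $p$ are constants, and input coordinates are integers of at most $L$ bits.

For stationary planar sets, Agarwal, Chang, and Xiao [1, 3] compute minimum-cost partial matchings in polynomial time, and $(1+\varepsilon)$-approximations with a running time that is logarithmic in $1/\varepsilon$. Approximation schemes for moving sets [2, 8] pay a power of $1/\varepsilon$ instead. For rigid matching in the plane, this price can be avoided. Answering a question of Rote, Bhattacharjee, Campbell, and Shome [7] recently proved that $n(n-1)$ matchings contain an optimal one for every rotation, and obtained an exact algorithm with $O(n^5)$ arithmetic operations.

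In three dimensions, the methods with worst-case guarantees search the rotation group by branch and bound [7, 11, 14]. That of Dym and Kovalsky [11] reaches additive error $\varepsilon$ after solving $O(\varepsilon^{-D/2})$ assignment problems. On a nondegenerate instance it needs only $O(\log(1/\varepsilon))$ of them, but the hidden constant depends on the instance. To our knowledge, neither a polynomial-time algorithm nor a superpolynomial lower bound was known in any fixed dimension $d\ge3$.

### 1.1 Contributions

We show that, under standard hypotheses, the planar algorithm has no analogue in space and the exponent $D/2$ cannot be lowered. Section 2 fixes notation and states the hypotheses.

**Theorem 1.1.** *Fix $d\ge3$ and $2\le p\le d$. Rigid matching has no polynomial-time algorithm unless FPT = W[1]. Under ETH it has no $n^{o(\log n)}$-time algorithm, even when $L=O(\log^2n)$.*

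**Theorem 1.2.** *Fix $d\ge3$, $2\le p\le d$, and $0<\delta<1$. Under SETH, no algorithm that is given $A$, $B$, and $\varepsilon$ computes a matching of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $\varepsilon^{-(1-\delta)D/2}\,n^{o(\log n)}L^{O(1)}$.*

Both theorems also hold for computing or estimating the value OPT. They apply to partial matching as well, since perfect matching is a special case. Section 6 gives the corresponding upper bound, by adapting the quadratic estimate of Dym and Kovalsky to relative error.

**Theorem 1.3.** *Fix $2\le p\le d$. For $0<\varepsilon<1$, a matching of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $\varepsilon^{-D/2}(nL)^{O(1)}$. An optimal matching can be computed in time $2^{O(L)}n^{O(1)}$.*

Thus, under SETH, the optimal exponent of $1/\varepsilon$ in $\mathbb R^3$ is $3/2$ for general rigid motions and $1/2$ for a known axis. The ETH bound is tight for $L=O(\log^2n)$. We do not give a matching exact algorithm for longer coordinates.

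Our last result needs no hypothesis. It contrasts with the planar bound $n(n-1)$.

**Theorem 1.4.** *For infinitely many $n$ there are $n$-point sets $A,B\subset\mathbb R^3$ with $n^{\Omega(\log n)}$ perfect matchings, each of which is the unique least-squares matching for some rotation of $A$ about a fixed axis.*

The lower bounds take three steps. First, in Section 3, we encode a constraint system by paths in a small acyclic graph whose arc weights depend affinely on $D$ parameters. Each solution yields a tangent plane of a prescribed convex polynomial. Next, in Section 4, we turn an acyclic graph with arbitrary small matrices on its arcs into two point sets. This is the only step that needs $d\ge3$. Finally, in Section 5, we choose the polynomial to agree with the curvature of $SO(p)$.

The recursion in Section 3 is a variant of Carstensen's lower bound for parametric shortest paths [9]; see also [12, 15]. Its use of one register, which is modified and later restored, resembles the programs of Ben-Or and Cleve [6]. Storing an assignment in the digits of a number and testing it with one concave term goes back to Pardalos and Vavasis [16]. The tight exponent needs two further properties: almost every bit of precision must store a variable, and the construction must follow the rotation group to arbitrarily high order.

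## 2 Preliminaries

### 2.1 Matchings and motions

We use Euclidean norms and inner products for vectors, and Frobenius ones for matrices. Let $\bar a$ and $\bar b$ be the centroids of $A$ and $B$. For fixed $R$, the best translation is $\bar b-R\bar a$, whatever the matching. The resulting cost is
$$\operatorname{cost}(M,R)=S-2\langle R,C(M)\rangle,\qquad C(M):=\sum_{(a,b)\in M}ba^{\mathsf T}-n\bar b\bar a^{\mathsf T},\tag{1}$$
where $S:=\sum_a\|a-\bar a\|^2+\sum_b\|b-\bar b\|^2$.

Hence $\operatorname{cost}(M)$ is defined by a first-order formula of constant size with $O(L+\log n)$-bit coefficients. By quantifier elimination and root separation [5], it is an algebraic number of bounded degree that can be computed exactly in polynomial time. Nonzero costs, and nonzero differences of costs, have absolute value at least $2^{-O(L+\log n)}$.

### 2.2 Networks

A *network* is a directed acyclic graph with a source that no arc enters, a sink that no arc leaves, and at least one path between them. Its *size* is its number of vertices and arcs. A *path* always runs from the source to the sink.

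In a *parametric* network, each arc $e$ has a *gain* $\langle x_e,\lambda\rangle+y_e$, where $\lambda\in\mathbb R^D$. The gain $\gamma_P(\lambda)$ of a path $P$ is the sum of the gains of its arcs.

### 2.3 Constraint systems

**Hypotheses.** The Exponential Time Hypothesis (ETH) implies that 3-SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm. Its strong form (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\delta)\nu})$-time algorithm [13]. Unless FPT = W[1], an $\ell$-clique in a $K$-vertex graph cannot be detected in time $f(\ell)K^{O(1)}$ for any computable $f$ [10].

**Constraints.** Let $\mathcal U:=\{0,\dots,K-1\}^D$. A *constraint system* has variables $u_0,\dots,u_{\ell-1}\in\mathcal U$. Each constraint is a nonempty list of partial assignments. A *solution* is an assignment $u\in\mathcal U^\ell$ that agrees with at least one entry of every list. Let $m$ be one plus the total number of entries.

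## 3 Encoding constraints with parametric paths

Given a constraint system, put
$$Z:=2D\ell^2K,\qquad Q:=6000\,\ell Z,\qquad X(u):=\sum_{j<\ell}Q^{-j}u_j .$$
Thus the variables are the base-$Q$ digits of $X(u)$. For a polynomial $G$ on $\mathbb R^D$, let $G_u$ be the affine function tangent to $G$ at $X(u)$.

**Theorem 3.1.** *Fix $D\ge1$ and an integer $q\ge2$. Let $c_1$ be a sufficiently large integer constant, and put*
$$\Lambda:=(2^\ell Km)^{c_1}\ge Q,\qquad \Delta:=Q^{-2\ell}/\Lambda .$$
*Let $G(\lambda)=\|\lambda\|^2+g(\lambda)$, where every monomial of $g$ has degree between $3$ and $q$ and a rational coefficient of absolute value at most $1/\Lambda$. In time polynomial in $\Lambda$ and the length of $g$, one can build a parametric network of size at most $\Lambda$, with $\sum_e(\|x_e\|+|y_e|)\le\Lambda$, such that:*

1. *Every solution $u$ has a path $P$ with $\gamma_P=G_u$.*
2. *If there is no solution, then for every $\lambda$ there is a $u\in\mathcal U^\ell$ such that all paths $P$ satisfy*
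$$\gamma_P(\lambda)\le G_u(\lambda)+\tfrac12\|\lambda-X(u)\|^2-\Delta .$$
3. *If there are no constraints and $q=2$, then the path of $u$ is the only path of maximum gain at $X(u)$.*

The network is too small for a path to remember a whole assignment. Instead, the path chooses each digit many times, and the gains reward it for always choosing the corresponding digit of $\lambda$.

### 3.1 Runs

A *run of level $j$* is a sequence of $3^j+1$ vectors in $\mathbb Z^D$, each of norm at most $Z$. It has marked entries
$$z_0,\ z_1,\ \dots,\ z_j,\ z'_j,\ \dots,\ z'_1,\ z'_0$$
in this order, with $z_0$ first and $z'_0$ last, subject to the following rules.

- The entries $z_j$ and $z'_j$ are consecutive, and $z'_j-z_j\in\mathcal U$.
- For $i<j$, the part from $z_i$ to $z_{i+1}$ is a run of level $i$.
- For $i<j$, the part read backwards from $z'_i$ to $z'_{i+1}$ is a run of level $i$.

The lengths agree because $3^j=1+2\sum_{i<j}3^i$. The *subruns* of a run are the run itself and, recursively, the subruns of these $2j$ parts. We write $j(\beta)$ for the level of a run $\beta$.

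The *choice* of $\beta$ is $z'_j-z_j$, and its *displacement* is $z'_0-z_0$. With $\phi_i:=\|z'_i\|^2-\|z_i\|^2$, its *score* is
$$\operatorname{sc}(\beta):=2\langle\lambda,z'_0-z_0\rangle-\sum_{i<j}Q^{-i}(\phi_{i+1}-\phi_i)-Q^{-j}\|z'_j-z_j\|^2 .$$

Fix $\lambda\in\mathbb R^D$ and $u\in\mathcal U^\ell$. The *fault* $f(\beta)$ is the choice of $\beta$ minus $u_{j(\beta)}$. A run is *faithful* to $u$ if all its subruns have zero fault. Define
$$\rho_j:=\lambda-\sum_{i<j}Q^{-i}u_i,\qquad r:=\|\rho_\ell\|=\|\lambda-X(u)\|,\qquad F_j:=r+ZQ^{-j}.$$
Then $\|\rho_j\|\le F_j$, and $F_j$ decreases with $j$.

**Lemma 3.2.** *Let $\beta$ be a run of level $j$ with fault $f$. Its displacement minus $u_j$ is a signed sum of the faults of its subruns. Moreover,*
$$\operatorname{sc}(\beta)\le Q^j\big(\|\rho_j\|^2-\|\rho_{j+1}\|^2\big)+\big(2\langle\rho_{j+1},f\rangle-Q^{-j}\|f\|^2\big)+6\sum_{\beta'}F_{j(\beta')}\|f(\beta')\|,$$
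*where $\beta'$ ranges over the proper subruns. Equality holds if $\beta$ is faithful.*

*Proof.* Write $z_{i+1}-z_i=u_i+e_i$ and $z'_{i+1}-z'_i=u_i+e'_i$. Put $v_i:=z'_i-z_i$. Then $v_i-v_{i+1}=e_i-e'_i$ and $v_j=u_j+f$, so the first claim follows by induction.

Since $\phi_i=\langle v_i,z_i+z'_i\rangle$, we have
$$\phi_{i+1}-\phi_i=2\langle u_i,v_{i+1}\rangle+\langle v_{i+1},e_i+e'_i\rangle+\langle e'_i-e_i,\,z_i+z'_i\rangle .$$
The last two terms together have absolute value at most $4Z(\|e_i\|+\|e'_i\|)$. Summation by parts gives
$$\langle\lambda,v_0\rangle-\sum_{i<j}Q^{-i}\langle u_i,v_{i+1}\rangle=\langle\rho_j,v_j\rangle+\sum_{i<j}\langle\rho_i,e_i-e'_i\rangle .$$
Therefore
$$\operatorname{sc}(\beta)\le2\langle\rho_j,v_j\rangle-Q^{-j}\|v_j\|^2+6\sum_{i<j}F_i(\|e_i\|+\|e'_i\|),$$
with equality when all $e_i$ and $e'_i$ vanish. Substituting $v_j=u_j+f$ gives the first two terms of the stated bound. The third follows from the first claim and the monotonicity of $F_i$. □

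Every step of a run is the choice of exactly one subrun, so $u$ and $z_0$ determine the faithful run. In it, every marked entry lies within distance $(j+1)DK$ of $z_0$. By induction, every entry lies within distance $(j+1)^2DK\le Z$ of $z_0$. Thus the faithful run with $z_0=0$ respects the norm bound.

### 3.2 Expanding the tangent

Put $\xi_i:=Q^{-i}u_i$. Write the degree-$k$ part of $g$ as $\Phi_k(\lambda,\dots,\lambda)$, where $\Phi_k$ is symmetric and $k$-linear.

An *index tuple* is a tuple $\mathbf i=(i_1,\dots,i_{k-1})\in\{0,\dots,\ell-1\}^{k-1}$ with $3\le k\le q$. Let $j$ be its largest entry, and suppose that $j$ occurs $h$ times. Define a vector $w_{\mathbf i}(u)$ and a number $t_{\mathbf i}(u,\lambda)$ by
$$\langle w_{\mathbf i}(u),\cdot\rangle:=k\,\Phi_k(\xi_{i_1},\dots,\xi_{i_{k-1}},\cdot),\qquad t_{\mathbf i}(u,\lambda):=\Big\langle w_{\mathbf i}(u),\ \lambda-\sum_{i<j}\xi_i-\frac h{h+1}\xi_j\Big\rangle .$$

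**Lemma 3.3.** *The sum of $t_{\mathbf i}(u,\lambda)$ over all index tuples is the tangent of $g$ at $X=X(u)$.*

*Proof.* Fix $k$. The tangent of the degree-$k$ part is
$$k\,\Phi_k(X,\dots,X,\lambda)-(k-1)\,\Phi_k(X,\dots,X).$$
The terms containing $\lambda$ agree by multilinearity.

Expand the subtracted terms over $k$-tuples $(i_1,\dots,i_k)$. By symmetry, we may replace the factor $k$ by a sum over the position that is treated as last. Suppose the maximum occurs $h'$ times in the $k$-tuple. Each of the other $k-h'$ positions contributes $1$, and each maximal position contributes $(h'-1)/h'$. The total coefficient is $k-1$, as required. □

### 3.3 Network description

A *sweep* consists of runs of levels $0,1,\dots,\ell-1$, one after another. Each run starts at $0$ and ends at a point of $\mathcal U$, called its *output*. Let $o=(o_0,\dots,o_{\ell-1})$ be the outputs. Every subrun of level above $j$ has two parts of level $j$, so a sweep contains $3^{\ell-1-j}$ subruns of level $j$.

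Sweeps are the paths of a layered network, with one layer per position and one vertex per possible entry. Indeed, every rule concerns either one entry or two consecutive entries.

A *branch* is a copy of this network in which some outputs are prescribed. A *stage* is a parallel composition of branches. Our network is the series composition of the following stages.

- One stage has a single branch with nothing prescribed.
- Each constraint has a stage, with one branch for each partial assignment in its list.
- Each index tuple $\mathbf i$ has a stage, with one branch for each assignment to the variables named in $\mathbf i$.

Let $s\le m+q\ell^q$ be the number of stages, and put
$$W_j:=\frac{Q^{-j}}{s\,3^{\ell-1-j}} .$$
Every subrun $\beta$ of a path contributes $W_{j(\beta)}\operatorname{sc}(\beta)$ to its gain. The weights of the level-$j$ subruns of a path sum to $Q^{-j}$. In addition, the stage of $\mathbf i$ contributes $t_{\mathbf i}(o,\lambda)$, where $o$ is the output of that stage.

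These contributions can be distributed over the arcs. A score is a sum of terms that each depend on one entry or on two consecutive entries. Within a branch, $w_{\mathbf i}(o)$ is constant, so $t_{\mathbf i}(o,\lambda)$ is a sum of terms that each depend on at most one output. The size of the network and the sum of its coefficients are $(2^\ell Km)^{O(1)}$, with an exponent independent of $c_1$.

Call a path *faithful* to $u$ if all its runs are. All its sweeps then have output $u$, so such a path exists exactly when $u$ is a solution. By Lemma 3.2, its weighted scores sum to
$$\sum_j\big(\|\rho_j\|^2-\|\rho_{j+1}\|^2\big)=\|\lambda\|^2-\|\lambda-X(u)\|^2,$$
which is the tangent of $\|\lambda\|^2$ at $X(u)$. By Lemma 3.3, its gain is $G_u$. This proves part 1 of Theorem 3.1.

### 3.4 Unfaithful paths

Given $\lambda$, define its *greedy digits* for $j=0,1,\dots$ by letting $u_j$ maximize $2\langle\rho_j,v\rangle-Q^{-j}\|v\|^2$ over $v\in\mathcal U$. Equivalently, $u_j$ is a point of $\mathcal U$ nearest to $Q^j\rho_j$. Since $Z/Q<1/2$, the greedy digits of $X(u)$ are $u$. The next lemma therefore proves parts 2 and 3.

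**Lemma 3.4.** *Let $u$ be the greedy digits of $\lambda$. Every path $P$ that is not faithful to $u$ satisfies $\gamma_P(\lambda)\le G_u(\lambda)+r^2/2-\Delta$.*

*Proof.* We charge the difference $\gamma_P(\lambda)-G_u(\lambda)$ to the subruns of $P$.

*Index tuples.* Consider the stage of $\mathbf i$, with largest entry $j$ and output $o$. For every assignment we have $\|w_{\mathbf i}\|\le\zeta Q^{-j}$, where $\zeta=O(K^q/\Lambda)$. The vector $\rho_j-\frac h{h+1}\xi_j$ lies between $\rho_j$ and $\rho_{j+1}$, so its norm is at most $F_j$. Also, $w_{\mathbf i}(o)=w_{\mathbf i}(u)$ unless $\sum_{i\le j}\|o_i-u_i\|\ge1$. Hence
$$|t_{\mathbf i}(o,\lambda)-t_{\mathbf i}(u,\lambda)|\le\zeta Q^{-j}\sum_{i\le j}(2F_j+Q^{-i})\|o_i-u_i\|\le3\zeta\sum_iQ^{-i}F_i\|o_i-u_i\| .$$
For large $c_1$ we have $3\zeta\le1/(s3^\ell Q)$. By the first claim of Lemma 3.2, the right side is then at most
$$\frac1Q\sum_\beta W_{j(\beta)}F_{j(\beta)}\|f(\beta)\|,$$
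where $\beta$ ranges over the subruns of this stage.

*Scores.* A subrun of level $j$ lies in at most one subrun of each higher level, and $\sum_{j'>j}W_{j'}\le6W_j/Q$. We sum the bounds of Lemma 3.2 with their weights and add the previous estimate. This gives
$$\gamma_P(\lambda)-G_u(\lambda)\le\sum_\beta W_j\Big(2\langle\rho_{j+1},f\rangle-Q^{-j}\|f\|^2+\frac{37}QF_j\|f\|\Big),\tag{2}$$
where $j=j(\beta)$ and $f=f(\beta)$ in each term.

*One term.* Put $\eta:=1/(36\ell)$, so that $37Z/Q\le\eta/4$. The quantity
$$Y:=2\langle\rho_{j+1},f\rangle-Q^{-j}\|f\|^2$$
is nonpositive, because $u_j$ is greedy and $u_j+f\in\mathcal U$. Since $f$ is integral, $\|f\|\le\|f\|^2$. Using $\|\rho_{j+1}\|\le r+Q^{-j}/4$, we obtain
$$Y\le\eta Y\le\eta\big(2r\|f\|-\tfrac12Q^{-j}\|f\|^2\big).$$
The parenthesis in (2) is therefore at most
$$\eta\big(3r\|f\|-\tfrac14Q^{-j}\|f\|^2\big)\le\eta\big(18\,Q^jr^2-\tfrac18Q^{-j}\|f\|^2\big).$$

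The weights at level $j$ sum to $Q^{-j}$, so the positive terms add up to $18\eta\ell r^2=r^2/2$. At least one fault is nonzero, and its negative term has absolute value at least $\eta W_jQ^{-j}/8\ge\Delta$. □

## 4 Encoding paths with point sets

Suppose each arc $e$ of a network carries a matrix $T_e\in\mathbb Q^{d\times d}$. For a path $P$ and a rotation $R$, put
$$T(P):=\sum_{e\in P}T_e,\qquad\Psi(P,R):=d-\langle R,\,I+T(P)\rangle .$$

**Theorem 4.1.** *Fix $d\ge3$. There is a constant $c_0$ such that the following holds. Given a network of size $N$ with $\|T_e\|\le N^{-c_0}$ for all $e$, one can construct in polynomial time sets $A,B\subset\mathbb Q^d$ of $n=N^{\Theta(1)}$ points each, and rationals $\alpha\ge2n$ and $\alpha_0$. There is an injection $P\mapsto M_P$ from paths to perfect matchings such that:*

1. *$\operatorname{cost}(M_P,R)=\alpha_0+\alpha\Psi(P,R)$ for every rotation $R$.*
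2. *$\operatorname{cost}(M_P,R)\le2n$ whenever $\|R-I\|\le N^{-c_0}$.*
3. *If $M$ minimizes $\operatorname{cost}(\cdot,R)$ and $\operatorname{cost}(M,R)\le2n$, then $M=M_P$ for some $P$.*

*In particular, $\mathrm{OPT}=\alpha_0+\alpha\min_{P,R}\Psi(P,R)\le\alpha$.*

We first draw the network in the integer grid so that rotations cannot distinguish its paths. We then move a few points to insert the matrices.

### 4.1 Drawing the network

Form a bipartite graph with a left vertex $v^+$ for each $v$ other than the sink, and a right vertex $v^-$ for each $v$ other than the source. Each arc $(v,w)$ gives an edge $v^+w^-$. Each $v$ other than the source and sink gives an edge $v^+v^-$. Since the network is acyclic, perfect matchings of this graph correspond bijectively to paths.

Let the graph have $k$ edges. Number them $i(e)\in\{1,\dots,k\}$ so that edges with the same left end are consecutive. Number them again by $j(e)$, so that edges with the same right end are consecutive. On the $x_1$-axis, give $e$ two *ports* and a *center*:
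$$p_e:=20\,i(e)-100k^2,\qquad p'_e:=100k^2+20k\,j(e)+1,\qquad c_e:=(p_e+p'_e)/2 .$$
The centers are half-integers, at least $10$ apart, and far from the ports. Each vertex is drawn as the axis segment from its first port to its last.

For each edge $e$, put $h:=10\,i(e)$. The *staircase of height $h$* is the grid path from $(0,\dots,0)$ to $(h,\dots,h)$ in the coordinates $x_2,\dots,x_d$ that raises one coordinate at a time from $0$ to $h$. The first half of the *wire* of $e$ proceeds as follows:

1. Climb this staircase in the hyperplane $x_1=p_e$.
2. Run parallel to the axis until $x_1=c_e-5/2$.
3. Descend the staircase to the axis.
4. Follow the axis to $c_e$.

The second half is the reflection of the first through the center. It ends at $p'_e$.

Let $A$ and $B$ be the grid points of the drawing with even and odd coordinate sum, respectively. A perfect matching is *unit* if all its edges have length $1$.

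**Lemma 4.2.** *Unit matchings correspond bijectively to paths. The matrix $\sum_{(a,b)\in M}ba^{\mathsf T}$ is the same for all unit matchings $M$.*

*Proof.* We first check that two points of the drawing are at distance $1$ only if they are consecutive on it. Distinct axis segments are at least $5$ apart, and so are the hyperplanes of distinct staircases. The long segments have transverse positions $\pm(h,\dots,h)$, so they are far from each other and from the axis. Since $d-1\ge2$, every point on a staircase of height $h$ has a transverse coordinate in $\{0,h\}$. It is therefore at distance at least $10$ from the long segments of other wires. Pieces that meet do so at a right angle, which creates no further adjacency.

A wire has odd length. Hence a unit matching either matches both its ports into the wire, in which case the wire is *on*, or matches neither. In a vertex segment, the points with the parity of the ports outnumber the others by one. So exactly one incident wire is on, and the rest of the matching on the segment is forced. This gives the bijection.

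For the symmetric part of the matrix, use
$$ba^{\mathsf T}+ab^{\mathsf T}=aa^{\mathsf T}+bb^{\mathsf T}-(b-a)(b-a)^{\mathsf T}.$$
It suffices to show that the number of matching edges in each coordinate direction is fixed. A straight piece of a staircase has even length $h$, so it contains $h/2$ matching edges whether the wire is on or off. The total number of edges then fixes the number in direction $x_1$.

For the skew part, write $a\wedge b:=ba^{\mathsf T}-ab^{\mathsf T}$. Edges on the axis contribute zero. Switching on a wire $v_0,\dots,v_l$ with $v_0\in A$ changes the sum by $\sum_iv_i\wedge v_{i+1}$. Write $v_i=c+w_i$, where $c$ is the center. The change equals
$$c\wedge(v_l-v_0)+\sum_iw_i\wedge w_{i+1}.$$
The first term vanishes because $c$, $v_0$, and $v_l$ lie on the axis. The sum equals its own negative, because $w_{l-i}=-w_i$. □

### 4.2 Inserting the matrices

Choose an integer $V=N^{O(1)}$ that is at least $N$, at least $|A|+3d$, and at least one more than the norm of every point. Let $H:=cV^4$ for a large integer constant $c$. Choose $c_0$ so that $H^2N^{-c_0}\le1/(100V)$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

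**Moving points.** For each arc $e$ and each $\mu\le d$, choose a point $a\in A$ in the interior of a straight piece of its wire parallel to $\mathbf e_\mu$. The partner of $a$ when the wire is on, minus its partner when the wire is off, equals $\pm2\mathbf e_\mu$. Move $a$ by $\pm H^2T_e^{\mathsf T}\mathbf e_\mu$, with the same sign. No point moves more than $1/(100V)$.

Switching on the wire now changes $\sum ba^{\mathsf T}$ by $\sum_\mu2H^2\mathbf e_\mu\mathbf e_\mu^{\mathsf T}T_e=2H^2T_e$. By Lemma 4.2, the matching of a path $P$ satisfies
$$\sum ba^{\mathsf T}=C_0+2H^2T(P),$$
where $C_0$ is independent of $P$ and $\|C_0\|=O(V^3)$.

**Anchors.** Rational points are dense on the circle $x+y+z=0$, $x^2+y^2+z^2=2$. Fix $d$ of them such that the $3d$ absolute values of their coordinates are distinct and nonzero. Place the $\mu$-th triple on the $\mu$-th axis. The resulting set $\Omega$ satisfies $\sum_{v\in\Omega}v=0$ and $\sum_{v\in\Omega}vv^{\mathsf T}=2I$.

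For each $v\in\Omega$, add the *anchor* $Hv$ to $A$ and its *twin* $Hv+Ev/H$ to $B$, where
$$E:=\tfrac12\big(n\bar b\bar a^{\mathsf T}-C_0\big).$$
Here $n$, $\bar a$, and $\bar b$ refer to the final sets. They do not depend on $E$, because the points added to each set sum to zero. We have $\|E\|=O(V^3)$, so each twin lies within distance $1$ of its anchor.

Let $M_P$ be the matching of $P$ together with the anchor–twin pairs. Then
$$C(M_P)=2H^2\big(I+T(P)\big).$$
By (1), part 1 of Theorem 4.1 holds with $\alpha=4H^2$ and $\alpha_0=S-\alpha d$. A rotation with $\|R-I\|\le N^{-c_0}$ moves each point by less than $0.1$. With $t=0$, every edge of $M_P$ then has length below $\sqrt2$. This proves part 2.

The following lemma completes the proof of Theorem 4.1.

**Lemma 4.3.** *If $M$ minimizes $\operatorname{cost}(\cdot,R)$ and $\operatorname{cost}(M,R)\le2n$, then $M=M_P$ for some path $P$.*

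*Proof.* The best translation has norm at most $2V$, and every matched distance is at most $\sqrt{2n}\le2V$. So the norms of matched points differ by at most $4V$. The anchor norms are distinct positive constant multiples of $H$. Hence every anchor is matched to its twin. This gives $H\|Rv-v\|\le5V$ for all $v\in\Omega$, and so $\|R-I\|=O(V/H)$.

Suppose the rest of $M$ was not unit before the points moved, and let $P$ be any path. The squared distance between an even and an odd grid point is odd. So before the moves, the sum of squared lengths in $M$ exceeded that in $M_P$ by at least $2$. The moves multiply each length by a factor within $1\pm1/(100V)$. Therefore $\operatorname{cost}(M,I)-\operatorname{cost}(M_P,I)\ge1$.

The anchor terms cancel in $C(M)-C(M_P)$, so this matrix has norm at most $2V^3$. By (1), replacing $I$ by $R$ changes the difference of costs by $O(V^4/H)$, which is less than $1$ for large $c$. Thus $M_P$ is cheaper than $M$ at $R$, a contradiction. □

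## 5 Lower bounds

### 5.1 Coordinates on the rotation group

Index the coordinates of $\mathbb R^D$ by pairs $i<j\le p$. Define $\sigma(R)\in\mathbb R^D$ by $\sigma(R)_{ij}:=(R_{ij}-R_{ji})/2$. For $x\in\mathbb R^D$, let $J(x)$ be the skew $d\times d$ matrix with entry $x_{ij}/2$ in position $(i,j)$ for $i<j\le p$, and zeros outside the first $p$ rows and columns. Then $\langle R,J(x)\rangle=\langle\sigma(R),x\rangle$.

A rotation near $I$ with skew part $\Sigma$ equals $\Sigma+\sqrt{I+\Sigma^2}$. Hence $\sigma$ is an analytic chart of $SO(p)$ at $I$. In this chart, $\operatorname{tr}R=d-\|\sigma\|^2+O(\|\sigma\|^4)$ is a power series with rational coefficients. It follows that
$$\omega:=\frac{d\,\sigma(R)}{\operatorname{tr}R}$$
is also a chart, and that
$$\Gamma(\omega):=\frac{d\,(d-\operatorname{tr}R)}{\operatorname{tr}R}=\|\omega\|^2+O(\|\omega\|^4)$$
is analytic near $0$ with rational Taylor coefficients.

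Given a parametric network and a scale $\tau>0$, put
$$T_e:=\tau J(x_e)+\tau^2\frac{y_e}d\,I .\tag{3}$$
If $R$ lies in the chart and $\lambda:=\omega/\tau$, direct substitution gives
$$\Psi(P,R)=\frac{\operatorname{tr}R}d\,\tau^2\Big(\tau^{-2}\Gamma(\tau\lambda)-\gamma_P(\lambda)\Big).\tag{4}$$

### 5.2 The reduction

**Lemma 5.1.** *Fix $d\ge3$, $2\le p\le d$, and $q\ge2$. Given a constraint system, one can compute in time $\Lambda^{O(1)}$ an instance of rigid matching and rationals $\varepsilon$ and $\kappa$ with*
$$2^{\Omega(\ell)}\le n\le\Lambda^{O(1)},\qquad L=O(\ell\log Q+\log\Lambda),\qquad 1/\varepsilon\le\Lambda^{O(1)}Q^{2\ell(1+2/(q-1))}.$$
*If the system has a solution, then $(1+\varepsilon)\mathrm{OPT}\le\kappa$. Otherwise $\mathrm{OPT}>\kappa$.*

*Proof.* For a large integer constant $c_2$, let
$$\tau:=\Lambda^{-c_2}Q^{-\lceil2\ell/(q-1)\rceil}.$$
Let $G$ be the degree-$q$ Taylor polynomial at $0$ of $\tau^{-2}\Gamma(\tau\lambda)$. It has the form $\|\lambda\|^2+g(\lambda)$, where the coefficients of $g$ are $O(\tau)$. Apply Theorem 3.1, define the matrices by (3), and apply Theorem 4.1. The hypotheses of both theorems hold for large $c_2$.

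Suppose that $\Psi(P,R)\le\tau^2$. Since $d-\operatorname{tr}R=\frac12\|R-I\|^2$, we have
$$\tfrac12\|R-I\|^2\le\tau^2+\tau\Lambda\|R-I\|+\tau^2\Lambda .$$
So $\|R-I\|=O(\tau\Lambda)$. Thus $R$ lies in the chart, $\operatorname{tr}R\ge d/2$, and $\lambda$ lies in a ball about the origin of radius $O(\Lambda)$. We take this ball large enough to contain every $X(u)$. On it, for large $c_2$,
$$\big|\tau^{-2}\Gamma(\tau\lambda)-G(\lambda)\big|=O(\tau^{q-1}\Lambda^{q+1})\le\Delta/8 .\tag{5}$$
The Hessian of $g$ has norm $O(\tau\Lambda)\le1$ on the ball. Hence, for every $u$,
$$G(\lambda)\ge G_u(\lambda)+\tfrac12\|\lambda-X(u)\|^2 .\tag{6}$$

If $u$ is a solution, take its path and the rotation with $\lambda=X(u)$. The gain equals $G(\lambda)$, so (4) and (5) give $\Psi\le\tau^2\Delta/8$.

If there is no solution, Theorem 3.1 and (6) give $\gamma_P\le G-\Delta$ on the ball for every $P$. By (4) and (5), every pair $(P,R)$ then has either $\Psi>\tau^2$ or $\Psi\ge\frac7{16}\tau^2\Delta$.

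Put $\varepsilon:=\tau^2\Delta/4$ and $\kappa:=\alpha_0+\frac38\alpha\tau^2\Delta$. Since $\mathrm{OPT}\le\alpha$, the two cases give the two conclusions. The bound on $1/\varepsilon$ follows from the definitions of $\tau$ and $\Delta$.

All coordinates have magnitude $\Lambda^{O(1)}$ and a common denominator with $O(\ell\log Q+\log\Lambda)$ bits. We scale them to integers and scale $\kappa$ accordingly. □

Since the cost of a matching can be compared with $\kappa$ in polynomial time, any $(1+\varepsilon)$-approximation decides the constraint system.

### 5.3 Consequences

Let a $k$-CNF formula have $\nu$ variables. Put $\ell:=\lceil\sqrt{\nu/D}\rceil$ and $K:=2^\ell$. Each $u_j$ stores up to $D\ell$ Boolean variables. A clause becomes the list of all assignments to a single $u_j$ that satisfy it. Then $\Lambda=2^{O(\sqrt\nu)}$ and $Q^\ell=2^{\nu/D+o(\nu)}$. Lemma 5.1 produces an instance with
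$$n=2^{\Theta(\sqrt\nu)},\qquad L=O(\nu)=O(\log^2n),\qquad\varepsilon^{-D/2}\le2^{(1+2/(q-1))\nu+o(\nu)} .\tag{7}$$

*Proof of Theorem 1.1.* Take $q=2$. By (7), an $n^{o(\log n)}$-time algorithm would solve 3-SAT in time $2^{o(\nu)}$.

For $\ell$-clique in a $K$-vertex graph with at least one edge, identify the vertices with $K$ elements of $\mathcal U$. For each pair of variables, add a constraint that lists all ordered pairs of adjacent vertices. Then $\Lambda=2^{O(\ell)}K^{O(1)}$, so a polynomial-time algorithm for rigid matching would give FPT = W[1]. □

*Proof of Theorem 1.2.* Choose $q$ with $2/(q-1)\le\delta$. By (7), the supposed algorithm would solve $k$-SAT in time $2^{(1-\delta^2)\nu+o(\nu)}$ for every $k$. This contradicts SETH. □

*Proof of Theorem 1.4.* Take $d=3$, $p=2$, $q=2$, and $K=2^\ell$, with no constraints. Build the instance of Lemma 5.1, which has $n=2^{\Theta(\ell)}$.

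For $u\in\mathcal U^\ell$, let $R_u$ be the rotation with $\lambda=X(u)$. It satisfies $\|R_u-I\|=O(\tau\Lambda)\le N^{-c_0}$. By Theorem 4.1, every optimal matching at $R_u$ comes from a path. By (4) and part 3 of Theorem 3.1, it comes from the path of $u$. These $2^{\ell^2}=n^{\Omega(\log n)}$ matchings are distinct. □

## 6 Matching with a grid search

We now prove Theorem 1.3. Translate both sets so that their centroids are at the origin. Let $(M^*,R^*)$ be an optimal pair. The cost grows only quadratically near $R^*$, in the following sense.

**Lemma 6.1.** *Let $R\in SO(p)$. Put $U:=R^{*\mathsf T}R-I$ and $\theta^2:=\sum_{a\in A}\|Ua\|^2$. Then*
$$\operatorname{cost}(M^*,R)\le\mathrm{OPT}+\theta^2+\theta\,\|U\|\sqrt{\mathrm{OPT}} .$$

*Proof.* For $(a,b)\in M^*$, put $z_a:=a-R^{*\mathsf T}b$. Then $\sum\|z_a\|^2=\mathrm{OPT}$ and $\operatorname{cost}(M^*,R)=\sum\|z_a+Ua\|^2$.

Since $R^*$ is optimal, $\sum\langle Ja,z_a\rangle=0$ for every skew matrix $J$ supported on the first $p$ coordinates. This includes $J=U-U^{\mathsf T}$. Since $I+U$ is orthogonal, $U+U^{\mathsf T}=-U^{\mathsf T}U$. Hence
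$$2\sum\langle Ua,z_a\rangle=-\sum\langle Ua,Uz_a\rangle,$$
and the Cauchy–Schwarz inequality finishes the proof. □

We use the following consequence of a theorem of Basu, Pollack, and Roy [4]. In a space of fixed dimension, a real algebraic variety of dimension $D$, defined by polynomials of bounded degree, meets $O(k^D)$ cells of an arrangement of $k$ hyperplanes.

*Proof of Theorem 1.3.* Let $\mu=2^{-O(L+\log n)}$ be a lower bound on nonzero costs. We try $O(L+\log n)$ powers of two as values of $r$. One of them satisfies
$$\mathrm{OPT}\le r^2\le4\max\{\mathrm{OPT},\mu\}.$$

From $A\cup\{r\mathbf e_1,\dots,r\mathbf e_d\}$, choose $v_1,\dots,v_d$ with determinant of maximum absolute value. By Cramer's rule, every vector in this set is a combination of the $v_i$ with coefficients in $[-1,1]$.

The linear map $\varphi(R):=(Rv_1,\dots,Rv_d)$ is invertible, so $\varphi(SO(p))$ is a variety of dimension $D$ and bounded degree. Each $R^*v_i$ lies within distance $r$ of a point of $B\cup\{0\}$. Thus $\varphi(R^*)$ lies in one of $(n+1)^d$ known cubes of side $2r$.

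Subdivide each cube repeatedly into congruent subcubes of half the side, discarding those that miss the variety. Stop when the diameter is at most
$$h:=r\sqrt{\varepsilon/(8nd^3)} .$$
Each initial cube generates $O((r/h)^D)=O((n/\varepsilon)^{D/2})$ subcubes in total. For each final subcube, choose a rotation $R$ with $\varphi(R)$ in it, and compute an optimal matching for $R$ by the Hungarian algorithm. Return the matching of least cost among all those found.

Testing a subcube and choosing a point in it are semialgebraic problems of constant size. They take polynomial time and return algebraic numbers of bounded degree [5].

Consider the rotation chosen in a subcube that contains $\varphi(R^*)$. It satisfies $\|Uv\|\le dh$ for every $v\in A\cup\{r\mathbf e_1,\dots,r\mathbf e_d\}$. So $\theta\le\sqrt n\,dh$ and $\|U\|\le d^{3/2}h/r$. By Lemma 6.1, the returned cost is at most
$$\mathrm{OPT}+2nd^3h^2\le\mathrm{OPT}+\varepsilon\max\{\mathrm{OPT},\mu\}.$$
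If $\mathrm{OPT}>0$, this equals $(1+\varepsilon)\mathrm{OPT}$. Otherwise the returned cost is below $\mu$, and hence zero.

By the separation bound in Section 2.1, some $\varepsilon=2^{-O(L+\log n)}$ already yields an optimal matching. This gives the exact algorithm. It also lets us assume that $\log(1/\varepsilon)=O(L+\log n)$, so the total time is $\varepsilon^{-D/2}(nL)^{O(1)}$. □
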